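\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\title{Approximate Simultaneous Unitary Similarity: square-root algorithms for bounded blocks and matching conditional lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Simultaneous Unitary Similarity (S.U.S) problem with inexact data: given two collections of $n\times n$ matrices, find a unitary $U$ that nearly minimizes $(\sum_l\|UA_lU^*-B_l\|_F^2)^{1/2}$. Whether the minimum is zero can be decided in polynomial time. We show that approximating it within $n^{1/8-\alpha}$ is NP-hard for every $\alpha>0$, even for one pair of matrices. This uses Song's recent hardness theorem for the nearest codeword problem.

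When both collections are given in block diagonal form, with blocks of size at most a fixed $d\ge2$, our upper and lower bounds match. A deterministic polynomial algorithm, which assumes no eigenvalue gap, comes within a factor $O_d(\sqrt n)$ of the minimum. A factor $n^{1/2-\alpha}$, even for two real matrices with blocks of size at most $2$, would approximate the closest vector problem within a polynomial in the input length. For collections in the Schatten $q$-norm, $2\le q\le\infty$, the corresponding exponent is $1-1/q$.

For such collections of bounded norm at normalized distance $\varepsilon$, the algorithm has normalized error $O_d(\sqrt\varepsilon)$, whatever the size and number of the matrices. Achieving $c\sqrt\varepsilon$, for a small absolute constant $c$, is NP-hard when the number of matrices is part of the input.
\end{abstract}

\section{Introduction}
Two collections $\A=(A_1,\dots,A_p)$ and $\B=(B_1,\dots,B_p)$ of complex $n\times n$ matrices are simultaneously unitarily similar if $UA_lU^*=B_l$ for one unitary $U$ and all $l$. Deciding this is the S.U.S problem. Its variant $UA_lV^*=B_l$ for rectangular matrices is the Simultaneous Unitary Equivalence (S.U.Eq) problem. There are classical solutions by traces of words \cite{Specht,GHS} and by repeated diagonalization \cite{Radjavi,Sergeichuk}. Harikrishna, Rao and Ramakrishnan \cite{HRR} combine diagonalization with paths in a graph of blocks and solve both problems in $O(pn^4)$ operations.

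The applications proposed in \cite{HRR}, such as taking given quantum states to given targets with one gate, involve inexact data. Those authors point out that the accuracy of their method depends on the eigenvalue gaps it meets. The underlying question is by how much an efficient algorithm must amplify the error in its input. In other words, how well can one approximate
\[
\dist(\A,\B)=\min_{U}\Big(\sum_l\|UA_lU^*-B_l\|_F^2\Big)^{1/2}\ ?
\]

For diagonal collections the argument of Hoffman and Wielandt \cite{HW} computes this exactly. For general S.U.Eq, Allen-Zhu, Garg, Li, Oliveira and Wigderson \cite{AGLOW} distinguish distance $\varepsilon$ from $\varepsilon^{1/\mathrm{poly}}M^{\mathrm{poly}}$, where $M$ bounds the entries. Exact minimization over the real orthogonal group was recently shown to be strongly NP-hard \cite{NOTO}. B\"urgisser, Do\u{g}an, Makam, Walter and Wigderson \cite{BDMWW} reduce the closest vector problem (CVP) to orbit distances for torus actions, and name the passage beyond tori as a major challenge.

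We show that the problem is hard as soon as $2\times2$ blocks are allowed, and we find the exponents for every fixed block size $d\ge2$. In the table $\alpha>0$ is arbitrary, and lattice-hard means at least as hard as CVP with some factor polynomial in the input length.
\begin{center}
\begin{tabular}{lll}
\hline
 & Algorithm, block size $d$ & Lower bound, block size $2$\\
\hline
Ratio, Frobenius norm & $O_d(\sqrt n)$ & $n^{1/2-\alpha}$ lattice-hard, $n^{1/8-\alpha}$ NP-hard\\
Ratio, Schatten norm $q\in[2,\infty]$ & $O_d(n^{1-1/q})$ & $n^{1-1/q-\alpha}$ lattice-hard\\
Error at normalized distance $\varepsilon$ & $O_d(\sqrt\varepsilon)$ & $c\sqrt\varepsilon$ NP-hard\\
\hline
\end{tabular}
\end{center}
The last row concerns collections of bounded norm. The lower bounds apply in particular to the unrestricted problem, so unless P${}={}$NP the worst-case amplification is at least a power of $n$. Both lower bounds of the first row hold for $p=1$, the NP-hardness then with larger blocks. In the other rows $p$ is part of the input. The algorithm needs both collections in block diagonal form, and its constant is $(2d+1)!!$. We do not prove that $\sqrt n$ is attainable for unbounded blocks.

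The algorithm matches blocks of $\A$ with blocks of $\B$, removes a nearly common piece from each matched pair, and repeats with smaller blocks. The pieces removed need not be those that an optimal $U$ would pair. We control the damage by a transport cost that does not increase when a common direct summand is deleted. For the lower bounds we arrange $2\times2$ blocks along paths. A good unitary shifts each path by an integer number of steps, and the two coordinates of a block must move together. These integers can be made to satisfy any system of linear equations.

Section 2 gives the algorithm and Section 3 its cost and the lower bounds. Section 4 treats rounding errors and the accuracy of trace invariants.

Several ingredients have precedents. Shrinking the blocks in each round follows \cite{Radjavi,Sergeichuk,HRR}. Quantum channels serve as transport plans in \cite{DPT}, with a quadratic cost. Our cancellation lemma is a matrix form of the classical cancellation of bijections by following paths \cite{FP}. Integer flows with paired arcs were shown to be NP-hard by Sahni \cite{Sahni}. The integer we attach to a path is a finite version of the index in \cite{ASS,GNVW}, and the paths are modelled on the dimension drop algebras of $K$-theory with coefficients \cite{DL}. To our knowledge the bounds in the table are new.

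\section{Algorithms for the approximate S.U.S and S.U.Eq problems}
For a collection $\mathcal D=(D_l)$, let $\|\mathcal D\|_q$ be the Schatten $q$-norm of $(\sum_lD_l^*D_l)^{1/2}$. The \emph{$q$-error} of a unitary $U$ is $\|U\A U^*-\B\|_q$, and $\dist_q(\A,\B)$ is its minimum. We omit $q$ when $q=2$. For $2\le q\le\infty$,
\begin{equation}\label{eq:q}
\|\mathcal D\|_\infty\le\|\mathcal D\|_q\le\|\mathcal D\|\le n^{1/2-1/q}\|\mathcal D\|_q .
\end{equation}
A collection has \emph{block size $d$} if it is given as a direct sum of collections, its \emph{blocks}, of size at most $d$. It is \emph{normalized} if $\sum_lA_l^*A_l\le I$ and $\sum_lA_lA_l^*\le I$. Normalized distances and errors are the Frobenius ones divided by $\sqrt n$.

Replacing each matrix by its Hermitian real and imaginary parts preserves Frobenius errors, blocks and normalization. So in Sections 2.1--2.4 we work with Hermitian matrices. For a map $Y$ from the space of $\A$ to that of $\B$, put
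\[
\delta Y=(YA_l-B_lY)_l .
\]
The error of $U$ is $\|\delta U\|$. For composable maps, $\delta(LK)=(\delta L)K+L\,\delta K$.

\subsection{The simplest case, diagonal collections and matchings}
If $\A$ and $\B$ are diagonal, with joint eigenvalues $a_j,b_i\in\mathbb R^p$, then $\|\delta U\|^2=\sum_{i,j}|U_{ij}|^2\|a_j-b_i\|^2$. The matrix $(|U_{ij}|^2)$ is doubly stochastic, so by Birkhoff's theorem a permutation is optimal \cite{HW}.

With larger blocks, $U$ may distribute a block of $\A$ over several blocks of $\B$. We therefore give a pair of blocks $\pi,\pi'$, possibly of different sizes, the weight
\[
\sigma(\pi,\pi')=\min\{\|\delta Y\| : Y\text{ maps the space of }\pi\text{ to that of }\pi',\ \|Y\|=1\}.
\]
It is the least singular value of a linear map, and it is small when the blocks have a nearly common piece.

\subsection{Algorithm flow}
Start with $\A^{(d)}=\A$ and $\B^{(d)}=\B$. For $D=d,d-1,\dots,1$, do the following.
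\begin{enumerate}
\item Compute $\sigma(\pi,\pi')$ for all blocks $\pi$ of $\A^{(D)}$ and $\pi'$ of $\B^{(D)}$.
\item Among the matchings that cover every block of size exactly $D$, on both sides, find one of least weight.
\item Remove a nearly common piece from each matched pair, by Lemma 4 below. The remaining pieces and the unmatched blocks form $\A^{(D-1)}$ and $\B^{(D-1)}$.
\end{enumerate}
The new collections have equal size and block size $D-1$. After round $1$ nothing is left. The output is the unitary that takes each removed piece to its partner.

\subsection{Transport cost}
The following quantity is used only in the analysis.

\textbf{Definition 1:} A \emph{plan} from $\A$ to $\B$ is a finite or countable family of maps $K$ with $\sum K^*K=I$ and $\sum KK^*=I$. Its \emph{cost} is $\sum\|K\|\,\|\delta K\|$. The infimum of the costs is $W(\A,\B)$.

If two families satisfy $\sum L^*L\le I$ and $\sum MM^*\le I$, then $\sum_{L,M}\|LXM\|^2\le\|X\|^2$ for every $X$. By Cauchy--Schwarz,
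\begin{equation}\label{eq:cs}
\sum_{L,M}\|LKM\|\,\|L(\delta K)M\|\le\|K\|\,\|\delta K\| .
\end{equation}

\textbf{Lemma 1:}
\begin{enumerate}
\item $W$ is unchanged by unitary conjugation of either argument, and $W(\A,\B)\le\sqrt n\dist(\A,\B)$.
\item $W$ satisfies the triangle inequality.
\item If $\A$ and $\B$ are direct sums, cutting every member of a plan into the corresponding submatrices gives a plan of no greater cost.
\item If $\pi_i$ and $\pi_i'$ have the same size, at most $D$, then $W(\bigoplus\pi_i,\bigoplus\pi_i')\le\sqrt D\sum_i\|\pi_i-\pi_i'\|$.
\end{enumerate}

\textbf{Proof:} For 1, a plan may be multiplied by a unitary on either side, and a single unitary is a plan. For 2, two consecutive plans $(K)$ and $(L)$ give the plan $(LK)$. Expand $\delta(LK)$ and apply \eqref{eq:cs} to each of its two terms. For 3, apply \eqref{eq:cs} with $L,M$ the projections onto the summands, on which $\delta$ vanishes. For 4, use the identity maps of the blocks as the plan. \hfill$\square$

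The next lemma is what allows the algorithm to commit to its choices.

\textbf{Lemma 2:} For every collection $\C$, $\ W(\A,\B)\le W(\C\oplus\A,\C\oplus\B)$.

\textbf{Proof:} Take a plan from $\C\oplus\A$ to $\C\oplus\B$. By Lemma 1(3) we may assume that each member is \emph{direct} ($\A\to\B$), \emph{entering} ($\A\to\C$), \emph{internal} ($\C\to\C$) or \emph{leaving} ($\C\to\B$). A \emph{prefix} is an entering member followed by any number of internal ones. A \emph{suffix} is any number of internal members followed by a leaving one. A \emph{route} is a prefix followed by a leaving member. Each such sequence is identified with its product. We show that the direct members and the routes form a plan of no greater cost.

Let $T(X)=\sum_{\rm internal}KXK^*$, with adjoint $T^*$. Then $\sum_{\rm entering}KK^*=I-T(I)$ and $\sum_{\rm leaving}K^*K=I-T^*(I)$. The sums over all prefixes $M$ and all suffixes $L$ telescope:
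\[
\sum_M MM^*=\sum_{j\ge0}T^j(I-T(I))\le I,\qquad
\sum_L L^*L=\sum_{j\ge0}T^{*j}(I-T^*(I))=I-Z .
\]
Here $Z\ge0$ is the limit of the decreasing sequence $T^{*j}(I)$, so $T^*(Z)=Z$. Therefore
\[
\sum_{\rm entering}\tr K^*ZK=\tr Z(I-T(I))=\tr Z-\tr T^*(Z)=0,
\]
and $K^*ZK=0$ for every entering $K$. It follows that the sum of $R^*R$ over all routes $R$ is $\sum_{\rm entering}K^*K$. Adding the direct members gives the identity on the space of $\A$. The other condition of Definition 1 follows by applying this to the adjoints.

For a route $R$, the product rule writes $\delta R$ as a sum of terms $L(\delta K)M$, one for each way of marking a factor, $R=LKM$. For fixed internal $K$, the factors $M$ and $L$ run over all prefixes and suffixes. For entering $K$ we have $M=I$, and for leaving $K$ we have $L=I$. In each case \eqref{eq:cs} bounds the total contribution of $K$ to the cost by $\|K\|\,\|\delta K\|$. \hfill$\square$

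\subsection{Reduced problem}
\textbf{Lemma 3:} If $\A$ and $\B$ have block size $D$, some matching covers all blocks of size exactly $D$ and has weight at most $W(\A,\B)/D$.

\textbf{Proof:} Take any plan and cut it along the blocks. Let $x_{\pi\pi'}$ be the sum of $\|K\|^2/D$ over the members from $\pi$ to $\pi'$. The sum of $x$ at a block is its size divided by $D$. So $x$ is a fractional matching that saturates every block of size $D$. Since $\|K\|\,\|\delta K\|\ge\sigma(\pi,\pi')\|K\|^2$, its weight is at most the cost of the plan divided by $D$. The graph is bipartite, so $x$ is a convex combination of matchings. Each of them covers the saturated blocks, and one has weight at most that of $x$. Take the infimum over plans. \hfill$\square$

\textbf{Lemma 4:} Let $\pi,\pi'$ have size at most $D$. There are orthonormal bases and an integer $r\ge1$ such that, on partitioning both blocks after the first $r$ coordinates,
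\[
\|\pi-\pi_{11}\oplus\pi_{22}\|+\|\pi'-\pi_{11}\oplus\pi'_{22}\|\le2D^{3/2}\sigma(\pi,\pi').
\]

\textbf{Proof:} Let $Y$ attain $\sigma=\sigma(\pi,\pi')$ and use the bases of its singular value decomposition. For the calculation, pad all matrices with zeros to size $D$, so that $Y=\diag(s_1,\dots,s_D)$ with decreasing entries. Put $s_{D+1}=0$. As $s_1\ge D^{-1/2}$, some $r$ has $s_r-s_{r+1}\ge\gamma:=D^{-3/2}$. Then $s_r>0$, so $r$ is at most the size of either block.

Let $a_{ij},b_{ij}\in\mathbb C^p$ be the entries of $\pi,\pi'$. The $(i,j)$ entry of $\delta Y$ is $s_ia_{ij}-s_jb_{ij}$, and the conjugate of its $(j,i)$ entry is $s_ja_{ij}-s_ib_{ij}$. The parallelogram law gives
\[
\sigma^2=\frac14\sum_{i,j}\Big[(s_i+s_j)^2\|a_{ij}-b_{ij}\|^2+(s_i-s_j)^2\|a_{ij}+b_{ij}\|^2\Big].
\]
A pair with $i,j\le r$ contributes at least $\gamma^2\|a_{ij}-b_{ij}\|^2$. A pair with exactly one index at most $r$ contributes at least $\frac12\gamma^2(\|a_{ij}\|^2+\|b_{ij}\|^2)$. So the squares of the two norms in the statement add up to at most $2\sigma^2/\gamma^2$, and the norms add up to at most $2\sigma/\gamma$. \hfill$\square$

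\textbf{Theorem 1:} Let $\A,\B$ be collections of $n\times n$ matrices, both of block size $d$, and let $C_d=3\cdot5\cdots(2d+1)$. The output $U$ of the algorithm has error at most $(C_d-1)W(\A,\B)$, with $W$ taken on the Hermitian parts. Moreover:
\begin{enumerate}
\item $\|U\A U^*-\B\|_q\le C_d\,n^{1-1/q}\dist_q(\A,\B)$ for all $2\le q\le\infty$.
\item If $\A,\B$ are normalized and $\dist(\A,\B)\le\varepsilon\sqrt n$, then $\|U\A U^*-\B\|\le2\sqrt{dC_d\,\varepsilon}\,\sqrt n$.
\end{enumerate}

\textbf{Proof:} Write $W_D=W(\A^{(D)},\B^{(D)})$. Round $D$ produces unitaries $P,Q$ with
\[
P\A^{(D)}P^*=(\C\oplus\A^{(D-1)})+\mathcal E,\qquad Q\B^{(D)}Q^*=(\C\oplus\B^{(D-1)})+\mathcal E' .
\]
Here $\C$ is the direct sum of the pieces $\pi_{11}$. Up to a permutation, $\mathcal E$ and $\mathcal E'$ are direct sums of the differences in Lemma 4. Let $e_D$ be the sum of the norms of all these differences. Lemmas 3 and 4 give $e_D\le2\sqrt D\,W_D$. Lemmas 2 and 1 then give
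\[
W_{D-1}\le W(\C\oplus\A^{(D-1)},\C\oplus\B^{(D-1)})\le W_D+\sqrt D\,e_D\le(1+2D)W_D .
\]
Hence $W_D\le(C_d/C_D)W_d$. With $C_0=1$ we have $2D/C_D=1/C_{D-1}-1/C_D$, so
\begin{equation}\label{eq:sum}
\sum_{D=1}^d2D\,W_D\le(C_d-1)W_d .
\end{equation}
The output is $U_d$, where $U_D=Q^*(I\oplus U_{D-1})P$. Round $D$ adds at most $\|\mathcal E\|+\|\mathcal E'\|\le e_D\le2DW_D$ to the error, so \eqref{eq:sum} proves the first claim. Part 1 follows from Lemma 1(1) and \eqref{eq:q}.

Compressions of normalized collections are normalized. So in part 2 every block in round $D$ has norm at most $\sqrt D$, and every difference in Lemma 4 has norm at most $2\sqrt D$. Therefore
\[
(\|\mathcal E\|+\|\mathcal E'\|)^2\le2(\|\mathcal E\|^2+\|\mathcal E'\|^2)\le4\sqrt D\,e_D\le8DW_D .
\]
By Cauchy--Schwarz and \eqref{eq:sum}, the total error is at most $2\sqrt{dC_dW_d}$. Finally $W_d\le n\varepsilon$. \hfill$\square$

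\subsection{Algorithm for the S.U.Eq problem}
Suppose two rectangular collections are block diagonal, with at most $d$ rows and columns in total in each block. Scale them by a common factor so that they are normalized. Replace each $A_l$ by $\left(\begin{smallmatrix}0&A_l\\0&0\end{smallmatrix}\right)$, do the same with $B_l$, and append $\diag(I,0)$ to both collections. After a permutation they have block size $d$, and $U\oplus V$ has the same error as the pair $(U,V)$.

Conversely, let $\widehat U$ have error $e$. The appended matrix shows that its off-diagonal corners have total norm at most $e$. The singular values $s$ of its diagonal corners then satisfy $\sum(1-s)^2\le\sum(1-s^2)\le e^2$. So the unitary polar factors $U,V$ of these corners satisfy $\|\widehat U-U\oplus V\|\le2e$, and $(U,V)$ has error at most $5e$. Thus parts 1 and 2 of Theorem 1 hold for S.U.Eq up to absolute constants, with $n$ the total number of rows and columns.

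\section{Computational Complexity}
For fixed $d$, a round computes $O(n^2)$ weights. Each takes $O(p)$ arithmetic operations and one diagonalization of bounded size. The round also solves one assignment problem. The algorithm therefore uses $O_d(pn^2+n^3)$ operations.

The rest of this section proves the lower bounds. \emph{Approximating $\dist_q$ within a factor $\Lambda$} will mean deciding, for rational $\A,\B$ and a rational $\vartheta>0$, whether $\dist_q\le\vartheta$ or $\dist_q>\Lambda\vartheta$. The letters $c,C$ denote positive absolute constants.

\subsection{Collections built from paths}
\textbf{Definition 2:} Let $Mx=b$ be an integer system with no zero row and all $b_v\in\{0,\pm1\}$. An entry $M_{vj}$ counts as $|M_{vj}|$ signed \emph{occurrences} of $x_j$ in equation $v$. Let $N$ be the total number of occurrences. The \emph{network} of the system has the following nodes:
\begin{itemize}
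\item a sink $0$;
\item an \emph{equation node} with demand $b_v$ for each equation $v$;
\item $t-1$ \emph{chain nodes} with demand $b_v=0$ for each variable that occurs $t\ge1$ times.
\end{itemize}
Each occurrence gives a \emph{link}, which is an ordered pair of directed edges called \emph{strands}. The first strand runs from the equation node to the sink if the occurrence is positive, and the other way if it is negative. The second strands of the links of a variable form a directed path from the sink, through its chain nodes, back to the sink.

A \emph{flow} assigns an integer $k_i$ to each link $i$, carried by both of its strands. Its \emph{residual} $\rho_v$ at a node $v\ne0$ is the outflow minus the inflow minus $b_v$. Let $\Delta$ be the largest number of strands at a node other than the sink.

Flows with all residuals zero correspond to integer solutions of $Mx=b$, since the chain nodes force all links of a variable to carry the same value. No strand has both ends at the same node $v\ne0$.

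\textbf{Definition 3:} A \emph{realization} $F$ assigns a collection $F(v)$ of scalars to each node, and a path $F_i(t)$, $0\le t\le1$, of collections of $2\times2$ matrices to each link. If the strands of link $i$ are $u_1\to v_1$ and $u_2\to v_2$, we require
\[
F_i(0)=\diag(F(u_1),F(u_2)),\qquad F_i(1)=\diag(F(v_1),F(v_2)).
\]
Given $m\ge1$, the \emph{sampled collections} $\A,\B$ both contain the blocks $F_i(j/m)$ for all links $i$ and all $1\le j\le m$. Each also has one $1\times1$ block for every node $v\ne0$. In $\A$ it is $F(v)$ if $b_v=1$, and $F(0)$ otherwise. In $\B$ it is $F(v)$ if $b_v=-1$, and $F(0)$ otherwise.

These collections have block size $2$, and $2mN\le n\le4mN$.

\textbf{Lemma 5:} Suppose the paths are $\lambda$-Lipschitz and $\|F(v)-F(w)\|\le\beta$ for all nodes $v,w$. For every flow with $\|k\|_\infty\le m$,
\[
\dist(\A,\B)\le2\lambda\|k\|_\infty\frac{\sqrt n}{m}+\beta\Big(\sum_{v\ne0}|\rho_v|\Big)^{1/2}.
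\]
If all residuals vanish, then $\dist_q(\A,\B)\le2\lambda\|k\|_\infty n^{1/q}/m$.

\textbf{Proof:} Whenever $1\le j+k_i\le m$, replace the block $F_i(j/m)$ of $\A$ by $F_i((j+k_i)/m)$ and pair it with that block of $\B$. On link $i$ this leaves $|k_i|$ blocks of $\A$ near one end and $|k_i|$ blocks of $\B$ near the other. Replace each of them by the value of the path at that end. No block has moved by more than $\lambda\|k\|_\infty/m$, so each collection has moved by at most $\lambda\|k\|_\infty n^{1/q}/m$ in the $q$-norm.

The unpaired parts are now direct sums of blocks $F(v)$. For $v\ne0$, the number of these in $\A$ minus the number in $\B$ is the inflow minus the outflow plus $b_v$, which is $-\rho_v$. Pair blocks of the same node as far as possible and pair the rest arbitrarily. There are at most $\sum|\rho_v|$ pairs of the second kind, each with error at most $\beta$. \hfill$\square$

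\textbf{Definition 4:} Let $g$ be $0$ on $[0,\frac58]$ and $1$ on $[\frac68,1]$. Let $h$ be $0$ on $[0,\frac18]\cup[\frac78,1]$ and $1$ on $[\frac28,\frac68]$. Interpolate both linearly, and put $w(t)=1-g(t)-g(1-t)$. The \emph{standard realization} has the following members, where $e_{ab}$ are the $2\times2$ matrix units.
\begin{itemize}
\item For each node $v\ne0$, a diagonal member $G_v$. It equals $1$ at $v$, $g(t)$ on strands entering $v$, $g(1-t)$ on strands leaving $v$, and $0$ elsewhere.
\item For each link $i$, the members $H_i=h(t)e_{11}$, $S_i=h(t)(e_{12}+e_{21})$ and $V_i=w(t)e_{11}$. They vanish on all other links and at all nodes.
\end{itemize}

All members are real symmetric contractions, at most five are nonzero on any block, and their squares add up to at most $4I$. We may take $\lambda=20$ and $\beta=\sqrt2$. For this realization Lemma 5 has a converse.

\textbf{Lemma 6:} Let $\A,\B$ be sampled from the standard realization. Suppose every flow with $\|k\|_\infty\le m$ has at least $\nu\ge1$ nonzero residuals. Then
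\[
\dist_\infty(\A,\B)\ge\frac1{12\Delta},\qquad \dist(\A,\B)\ge\frac{\sqrt\nu}{24\Delta}.
\]

\textbf{Proof:} Fix a unitary $U$. Let $\eta_v=\|UG_v^{\A}U^*-G_v^{\B}\|_\infty$. The members $H_i,S_i,V_i$ are the same in both collections. Let $\eta_i$ be the largest of their three errors in operator norm.

\emph{The flow.} The space of link $i$ is $\mathbb C^m\otimes\mathbb C^2$, with one copy of $\mathbb C^m$ for each strand. Functions of $t$ act diagonally on $\mathbb C^m$. Let $\theta$ be the indicator of $t>\frac12$, and put
\[
z^+=\theta-g(t),\qquad z^-=1-\theta-g(1-t)=w-z^+ .
\]
Both take values in $[0,1]$ and vanish where $h\ne1$. Put $Z=z^+\otimes e_{11}$ on link $i$, and $E_1=H_i^2$, $E_2=S_iH_i$. Then $E_a=h^2\otimes e_{a1}$ and $\|UE_aU^*-E_a\|_\infty\le2\eta_i$. There is a Hermitian $m\times m$ matrix $X_i$, the same for $a=1$ and $a=2$, with
\[
E_a(UZU^*-Z)E_a^*=X_i\otimes e_{aa}.
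\]
Define
\[
k_i=\rank\theta-\#\{\text{eigenvalues of }\theta+X_i\text{ greater than }\tfrac12\}.
\]
This is an integer with $|k_i|\le m$.

\emph{Its residuals.} We have $z^+\otimes e_{aa}=E_aZE_a^*$ and $z^-\otimes e_{aa}=E_a(V_i-Z)E_a^*$. Conjugating each factor by $U$ gives
\begin{equation}\label{eq:z}
\big\|U(z^\pm\otimes e_{aa})U^*-(z^\pm\pm X_i)\otimes e_{aa}\big\|_\infty\le5\eta_i .
\end{equation}
Fix $v\ne0$. Form $\Theta^{\A}$ from $G_v^{\A}$, and $\Theta^{\B}$ from $G_v^{\B}$, by adding $z^+$ on each strand entering $v$ and $z^-$ on each strand leaving $v$. These are diagonal projections, equal to $\theta$ on entering strands and to $1-\theta$ on leaving ones. They differ only on the $1\times1$ block for $v$, and $\rank\Theta^{\A}-\rank\Theta^{\B}=b_v$.

Form $\Theta'$ from $\Theta^{\B}$ by putting $\theta+X_i$ on each entering strand and $1-(\theta+X_i)$ on each leaving strand, where $i$ is the link of the strand. By \eqref{eq:z},
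\[
\|U\Theta^{\A}U^*-\Theta'\|_\infty\le\eta_v+5\sum_{\text{strands at }v}\eta_i .
\]
Suppose the right side is less than $\frac12$. By Weyl's inequality, $\frac12$ is not an eigenvalue of $\Theta'$, and exactly $\rank\Theta^{\A}$ eigenvalues exceed it. Counting them strand by strand gives
\[
\rank\Theta^{\A}=\rank\Theta^{\B}-\sum_{\rm entering}k_i+\sum_{\rm leaving}k_i ,
\]
which says that $\rho_v=0$.

So if $\rho_v\ne0$, then $G_v$ or a member belonging to a link at $v$ has error at least $1/(2+10\Delta)\ge1/(12\Delta)$ in operator norm. A member is counted for at most four nodes, so at least $\nu/4$ members have such an error. Both bounds follow. \hfill$\square$

\subsection{Passing to a single pair of matrices}
We give two constructions. The first keeps the block size and loses a power of $N$, which is independent of $m$.

\textbf{Lemma 7:} For every network one can compute in polynomial time a realization $T$ with a single real member and $\lambda=O(N)$. For every $m$, its sampled matrices $A,B$ and the sampled collections $\A,\B$ of the standard realization satisfy $\dist(\A,\B)\le CN^C\dist(A,B)$.

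\textbf{Proof:} Label the equation nodes $-1,-2,\dots$ and the chain nodes $1,2,\dots$, and put $T(v)=v$. Identify a point $(x,y,z)\in\mathbb R^3$ with the matrix
\[
\diag(x,y)+zJ,\qquad J=e_{12}-e_{21}.
\]
The two ends of a link are distinct integer points with $-N\le x\le0\le y\le N$ and $z=0$. Join both by segments to an integer apex in $[-4N,-1]\times[1,4N]\times[1,4N]$. Let $T_i$ traverse each segment linearly, reaching the apex at $t=\frac12$.

Choose the apexes in turn. Each must avoid the affine span of either of its two ends with any earlier segment. There are fewer than $4N$ such spans, each containing at most $(4N)^2$ points of the box, so a choice exists. Distinct segments now meet only at common endpoints, and segments of different links only where $z=0$. Hence the standard realization $F$ is a well defined function on the union $\Gamma$ of the segments.

Write $O^*$ for bounds up to a factor $CN^C$. Two disjoint segments with integer endpoints of size $O(N)$ are at inverse polynomial distance, and two that share only an endpoint make an inverse polynomial angle or more. Since $F$ is bounded and $O(1)$-Lipschitz on each segment, it is $O^*(1)$-Lipschitz on $\Gamma$.

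Let $P=(x,y,z)$ and $P'=(x',y',z')$ lie on $\Gamma$. For a $2\times2$ matrix $Y$, put
\[
e^2=\|Y\diag(x,y)-\diag(x',y')Y\|^2+\|zYJ-z'JY\|^2 .
\]
We claim that $\|YF(P)-F(P')Y\|=O^*(e)$. Let $\tau=1/(32N)$, and call a point \emph{low} if its parameter is within $\tau$ of $0$ or $1$.

At a low point, $x$ and $y$ are within $\frac14$ of the labels of two nodes $u,v$, and $F=\diag(F(u),F(v))$. If both points are low, an entry of $Y$ contributes to $YF(P)-F(P')Y$ only when its row and column have different labels. The corresponding coordinates then differ by at least $\frac12$, and the claim follows.

Otherwise, taking adjoints if necessary, assume $P$ is not low. Then $-x,y,z\ge2\tau$, while $x'\le0\le y'$ and $z'\ge0$. The first term of $e^2$ gives $|Y_{12}|,|Y_{21}|\le e/(2\tau)$. The off-diagonal entries of $zYJ-z'JY$ add up to $(z+z')(Y_{11}-Y_{22})$, so $|Y_{11}-Y_{22}|\le e/\tau$. Thus $Y=Y_{11}I+Y'$ with $\|Y'\|=O^*(e)$. Substituting this into $e$ gives $|Y_{11}|\,\|P-P'\|=O^*(e)$. The claim follows because $F$ is bounded and Lipschitz.

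Every node is an end of a strand. So the claim also covers $1\times1$ blocks, by padding $Y$ with zeros. Square it and sum over all submatrices $Y$ of a unitary $U$. The values $e^2$ add up to $\|UAU^*-B\|^2$, since they are the errors of the Hermitian and skew-Hermitian parts. \hfill$\square$

The second construction enlarges the blocks and loses only logarithms.

\textbf{Lemma 8:} From collections $\A,\B$ sampled from the standard realization, one can compute in polynomial time two complex matrices of size $O(n\log n)$ whose distance is within a factor $C\log^Cn$ of $\dist(\A,\B)$.

\textbf{Proof:} There are $O(n)$ members. For each member $l$ choose a vector $c_l\in\{\pm1\}^s$, with $s=O(\log n)$, so that $|\langle c_l,c_{l'}\rangle|\le s/20$ for $l\ne l'$. By Hoeffding's inequality a greedy search of the cube succeeds, and it takes polynomial time. Put $A'_j=\frac15\sum_lc_l(j)A_l$ and likewise $B'_j$, for $1\le j\le s$. These are Hermitian contractions. A submatrix of $U$ between two blocks involves at most ten members, and the Gram matrix of ten vectors $c_l$ lies between $sI/2$ and $3sI/2$. So $\dist(\A',\B')$ is within a constant factor of $\sqrt s\dist(\A,\B)$.

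Let $R$ be the adjacency matrix of the path on $s$ vertices. Put
\[
A=\diag(1,\dots,s)\otimes I+\sqrt{-1}\,\big(R\otimes I+\diag(A'_1,\dots,A'_s)\big),
\]
and define $B$ in the same way. Unitaries $I\otimes U$ give $\dist(A,B)\le\dist(\A',\B')$.

Conversely, let $U$ have error $e$ for $A,B$, and let $U_1,\dots,U_s$ be its diagonal blocks. The real parts show that the rest of $U$ has norm at most $e$. The imaginary parts have operator norm at most $3$, so $\diag(U_j)$ intertwines them with error at most $7e$. Thus
\[
\sum_j\|U_jA'_j-B'_jU_j\|^2\le49e^2,\qquad\sum_j\|U_j-U_{j+1}\|^2\le49e^2 .
\]
As in Section 2.5, a unitary polar factor $U_0$ of $U_1$ is within $e$ of $U_1$. It is therefore within $8\sqrt s\,e$ of every $U_j$, and its error for $\A',\B'$ is at most $7e+16se$. \hfill$\square$

\subsection{NP-hardness}
\textbf{Lemma 9:} Consider a system of linear equations over $\mathbb F_2$ with $S$ occurrences of variables, at least one in each equation, repetitions being allowed. Let $\mu$ be the least number of equations violated by an assignment. In time polynomial in $S$ and $m$ one can sample collections from a standard realization with $n=\Theta(mS)$ and
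\[
c\sqrt\mu\le\dist(\A,\B)\le\sqrt{2\mu}+C\sqrt{S/m}.
\]

\textbf{Proof:} Using new variables for partial sums, split each equation into a chain of equations with at most three variables. This preserves $\mu$. Next apply the replacement of Papadimitriou and Yannakakis \cite{PY}. Give each of the $t$ occurrences of a variable its own copy. Equate the copies along a constant-degree expander in which every set of $j\le t/2$ vertices has at least $j$ outgoing edges. Changing the minority of the copies to the majority value never increases the number of violations, so $\mu$ is again preserved.

Now read the equations over $\mathbb Z$ and add to each left side a term $-2y$, with a new variable $y$. The result has $N=\Theta(S)$, and each equation and each variable has a bounded number of occurrences. Every integer assignment violates at least $\mu$ equations. Some $0/1$ assignment violates exactly $\mu$, each by $\pm1$, and Lemma 5 gives the upper bound.

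Given a flow with $\nu$ nonzero residuals, assign to each variable the value on its first link. An equation then holds unless there is a nonzero residual at its node or at a chain node of one of its variables. Hence $\mu\le C\nu$, and Lemma 6 gives the lower bound. \hfill$\square$

We use two known results.
\begin{itemize}
\item \emph{H\aa stad} \cite{Hastad}. For every $\xi>0$, given equations over $\mathbb F_2$ with three variables each, it is NP-hard to decide whether a fraction at least $1-\xi$ or at most $\frac12+\xi$ of them can be satisfied.
\item \emph{Song} \cite{Song}, a preprint, with a full proof also in \cite{Gao}. For every $\xi\in(0,1)$, given a binary linear code of length $N_0$, a word and an integer $r\ge1$, it is NP-hard to decide whether the Hamming distance from the word to the code is at most $r$ or more than $N_0^{1-\xi}r$. Only part 2 below uses this.
\end{itemize}

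\textbf{Theorem 2:}
\begin{enumerate}
\item There is $c>0$ such that, for every sufficiently small fixed $\varepsilon>0$, it is NP-hard to decide whether $\dist(\A,\B)\le\varepsilon\sqrt n$ or $\dist(\A,\B)>c\sqrt\varepsilon\sqrt n$. This holds for normalized real symmetric collections of block size $2$, with $p$ part of the input.
\item For every $\alpha>0$ it is NP-hard to approximate $\dist$ within $n^{1/8-\alpha}$. This holds for collections of block size $2$. It also holds for $p=1$ with unrestricted block size.
\end{enumerate}

\textbf{Proof:} 1. Fix $m\ge4$ and apply Lemma 9 to H\aa stad's systems with $\xi=1/m$. Divide all matrices by $2$ to normalize them. In the first case $\mu\le S/m$, so $\dist/\sqrt n\le C/m$. In the second case $\mu\ge S/12$, so $\dist/\sqrt n\ge c/\sqrt m$. Take $m=\lceil C/\varepsilon\rceil$.

2. Using a basis of the code, write its $N_0$ coordinates as equations with $S=O(N_0^2)$ occurrences. An empty left side is written as $x+x$. Then $\mu$ is the distance from the word to the code. Apply Lemma 9 with $m=S$, so that $n=O(N_0^4)$. The two cases give $\dist\le C\sqrt r$ and $\dist\ge cN_0^{(1-\xi)/2}\sqrt r$. For small $\xi$ and large $N_0$ the ratio exceeds $n^{1/8-\alpha}$, and it still does after the logarithmic losses of Lemma 8. \hfill$\square$

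\subsection{Lattice hardness}
An instance of CVP consists of a nonsingular integer $r\times r$ matrix $G$, a vector $t\in\mathbb Z^r$ and an integer $R\ge1$. Let $L$ be its bit length. Write $\mathrm{CVP}_K$ for the problem of deciding whether the Euclidean distance from $t$ to $G\mathbb Z^r$ is at most $R$ or more than $L^KR$. No polynomial algorithm is known for any constant $K$. Such an algorithm would break learning with errors \cite{Regev} for a sufficiently large polynomial ratio of modulus to noise.

\textbf{Theorem 3:} Fix $2\le q\le\infty$ and $\alpha>0$. For some constant $K$, the problem $\mathrm{CVP}_K$ reduces in deterministic polynomial time to approximating $\dist_q$ within $n^{1-1/q-\alpha}$ for collections of block size $2$. For $q=2$ each collection may be a single real matrix of block size $2$.

\textbf{Proof:} Below, $\mathrm{poly}$ denotes a polynomial in $L$ that does not depend on $K$. If $\|Gz-t\|\le R$, Cramer's rule bounds the bit length of $z$ by some $J=\mathrm{poly}$. Consider the system
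\begin{equation}\label{eq:cvp}
G\sum_{0\le j\le J}2^jz^{(j)}-\sum_{1\le2^j\le R}2^je^{(j)}=t
\end{equation}
in the integer vectors $z^{(j)},e^{(j)}$. In the close case it has a solution with entries in $\{0,\pm1\}$. A solution with entries bounded by $m$ gives a lattice point within $2mR\sqrt r$ of $t$. So in the far case there is no such solution for $m=L^{K-2}$.

We now make the coefficients small. Write an equation of \eqref{eq:cvp} as $\sum_ia_ix_i=b$. Let $a_{ij},b_j\in\{0,\pm1\}$, $0\le j\le J'$, be the signed binary digits of $a_i,b$, with $J'\ge1$. Replace the equation by
\[
\sum_ia_{ij}x_i+y_j-2y_{j+1}=b_j\quad(0\le j\le J'),\qquad y_0=y_{J'+1}=0 .
\]
Multiplying by $2^j$ and adding recovers the original equation. Conversely, take a solution of the original equation with entries in $\{0,\pm1\}$, and put $f_j=\sum_ia_{ij}x_i-b_j$. The carries are
\[
y_j=\sum_{j'<j}2^{j'-j}f_{j'}=-\sum_{j'\ge j}2^{j'-j}f_{j'} .
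\]
They are bounded by $\mathrm{poly}$ by the first expression, and are integers by the second.

The resulting network has $N,\Delta\le\mathrm{poly}$. Sample its standard realization with $m=L^{K-2}$, so that $m\le n\le\mathrm{poly}\cdot m$. For large $K$, Lemma 5 gives $\dist_q\le\mathrm{poly}\cdot n^{1/q-1}$ in the close case. In the far case every flow with $\|k\|_\infty\le m$ has a nonzero residual, so Lemma 6 and \eqref{eq:q} give $\dist_q\ge1/\mathrm{poly}$. The ratio is $n^{1-1/q}/\mathrm{poly}$. Since $n\ge L^{K-2}$, it exceeds $n^{1-1/q-\alpha}$ when $K$ is large enough. For $q=2$, using the realization of Lemma 7 changes both bounds by only a factor $\mathrm{poly}$. \hfill$\square$

The lower bounds for collections carry over to S.U.Eq. Append $I$ to both normalized collections. If $(U,V)$ has $q$-error $e$, then $\|U-V\|_q\le e$, so $U$ has $q$-error at most $2e$ for the original problem. The two distances thus agree within a factor $2$.

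\section{Numerical Stability and Accuracy of Invariants}
\subsection{Numerical stability}
The only gap by which the analysis divides is the one chosen in Lemma 4, and it is at least $D^{-3/2}$ on every input. Accurate singular vectors are not needed. It is enough to have weights correct to within $\zeta$, a map $Y$ of norm $1$ with $\|\delta Y\|\le\sigma+\zeta$, and bases in which $Y$ is within $\zeta$ of a nonnegative diagonal matrix with decreasing entries. The proof of Lemma 4, applied to that diagonal matrix, then holds with $\sigma$ increased by $O(\zeta(1+\|\A\|+\|\B\|))$.

These terms enter the recurrence for $W_D$ additively. For fixed $d$ the bases can be taken rational and exactly unitary, using the Cayley transform, at a cost polynomial in the input length and $\log(1/\zeta)$. So for rational input Theorem 1 holds with an extra additive error $2^{-b}$, in time polynomial in the input length and $b$. In particular, for fixed $d$ and $q$, the distance $\dist_q$ can be approximated within $C_dn^{1-1/q}$ in polynomial time, in the sense of Section 3.

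\subsection{Accuracy of trace invariants}
Normalized traces of words classify collections of a given size, but they take the same values on $\A$ and on the direct sum $\A^{\oplus k}$ of $k$ copies. Marcoux, Sarkowicz and Zhang \cite{MSZ} showed that such amplification can change the operator norm distance between unitary orbits of matrices. For bounded blocks we can find the worst-case change in Frobenius norm up to a constant, with no complexity assumption.

\textbf{Theorem 4:} For collections of block size $d$ and every $k\ge1$,
\[
\dist(\A,\B)\le C_d\sqrt{n/k}\;\dist(\A^{\oplus k},\B^{\oplus k}).
\]
For infinitely many $n$ there are real $n\times n$ matrices $A,B$ of block size $2$ and operator norm at most $C$ with
\[
\dist(A,B)\ge c,\qquad\dist(A\oplus A,B\oplus B)\le C/\sqrt n .
\]

\textbf{Proof:} Let $(U_{ab})$ be an optimal unitary for the amplified collections, cut into $n\times n$ submatrices. The maps $U_{ab}/\sqrt k$ form a plan from $\A$ to $\B$. By Cauchy--Schwarz its cost is at most $\sqrt{n/k}\,\dist(\A^{\oplus k},\B^{\oplus k})$. Apply Theorem 1.

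For the example take the single equation $2x=1$ and the realization of Lemma 7. There is no integer solution, so Lemmas 6 and 7 give $\dist(A,B)\ge c$ for every $m$. On the doubled matrices carry out the proof of Lemma 5 with $x=1$ on one copy and $x=0$ on the other. The residuals are opposite, so all the unpaired $1\times1$ blocks of the two copies together can be paired exactly. The error is $O(\sqrt n/m)=O(1/\sqrt n)$. \hfill$\square$

Hence an estimate of the normalized distance that depends only on normalized traces of words has worst-case distortion of order at least $\sqrt n$.

\section{Conclusion}
The S.U.S problem is solvable in polynomial time with exact data, but with inexact data every polynomial algorithm amplifies the error by a power of $n$ in the worst case, unless P${}={}$NP. For collections of fixed block size $d\ge2$, repeated matching achieves the ratio $O_d(\sqrt n)$, and for normalized collections the error $O_d(\sqrt\varepsilon)$. The first exponent is optimal if $\mathrm{CVP}_K$ is hard for every $K$, and the second is optimal if P${}\ne{}$NP. We have not determined whether these two bounds hold, perhaps up to logarithms, with no restriction on the blocks.

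\end{document}
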